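\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bH}{\mathbf H}
\newcommand{\bB}{\mathbf B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cp}[1]{[\![#1]\!]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Global Recovery and Sampling Thresholds for Group-Sparse CP Decomposition of Incomplete Tensors}
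\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separating an unknown number of components from an incomplete tensor is a basic task in chemometrics and signal processing. The group-sparse CP model penalizes the number of components directly, but it has not been known when its global minimizers are the true components. We prove that the model recovers the rank, the components and all entries of every $\mu$-incoherent $n\times n\times n$ tensor with factor matrices of full column rank $r$ from $O(\mu^2r^2n\log n)$ random entries. This holds for any overestimate of the rank, is stable under small noise, and extends to every order. We then show that the sample size needed by the model is not proportional to the number of parameters, and we determine its exponent in the rank. Up to logarithmic factors, the worst-case threshold is $r^{3/2}n$ for flat, well-conditioned factors with $r\le n^{2/5}$. It is $r^2n$ when all unfoldings have incoherent row and column spaces. For $r\le\sqrt n$, the same tensors are determined by $O(rn\log n)$ entries once incoherence is imposed on the estimate. Thus exact rank minimization, which is sample-optimal for matrices, is polynomially suboptimal for tensors.
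\end{abstract}

\section{Introduction}
Multiway measurements in chemometrics and signal processing are often sums of a few rank-one components. The CANDECOMP/PARAFAC (CP) decomposition is used to separate them. In practice some entries are missing and the number of components is unknown. In the third-order case one observes
\[
\mathcal Y_{ijk}=\sum_{s=1}^r a_{is}b_{js}c_{ks}+\mathcal E_{ijk},\qquad (i,j,k)\in\Omega,
\]
and wishes to find both $r$ and the components. The most direct approach is to fit the observations with as few components as possible. This paper determines how many random observations that approach needs. We write $n$ for the largest dimension, $N$ for the order and $\mu$ for the incoherence parameter.

Group-sparse models express this approach as an optimization problem. Wang et al.\ \cite{WBCZ} showed that the CP rank is the least number of nonzero columns in one factor matrix when the other factors have unit columns. Chen et al.\ \cite{CBWW} used the resulting $\ell_{2,0}$ penalty for incomplete tensors. They bounded the mean squared error of a discretized and bounded version of the estimator. Their bound does not vanish with the noise, and it does not identify the rank or the components. They asked whether the model has a global recovery theory.

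For matrices, the sample size for exact recovery is now understood. Cand\`es and Tao \cite{CT} showed that order $\mu rn\log n$ entries are necessary. Yan et al.\ \cite{Yan} and Hariri \cite{Hariri} recently attained this order. Yan et al.\ also proved, over finite fields, that it identifies the matrix among all matrices of rank at most $r$.

For tensors, Jain and Oh \cite{JO}, Potechin and Steurer \cite{PS} and Cai et al.\ \cite{Cai} gave efficient methods for flat, orthogonal or nearly orthogonal factors, using at least $n^{3/2}$ entries. Yuan and Zhang \cite{YZ} obtained exact recovery from $O((r^{(N-1)/2}n^{3/2}+r^{N-1}n)\log^2n)$ entries. Krishnamurthy and Singh \cite{KS} proved a lower bound of order $(\mu r)^{N-1}n\log n$. With a nearly linear number of entries, Ghadermarzy et al.\ \cite{GPY} obtained approximate recovery. Hamaguchi and Tanigawa \cite{HT} proved uniqueness from $(1+o(1))n\log n$ entries for generic tensors of fixed rank. Their theorem does not cover a prescribed incoherent tensor or a growing rank.

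These results leave the following question. Does minimizing the number of components recover an incoherent tensor from about $rn$ entries, as the parameter count and the matrix theory suggest?

We show that the model recovers such a tensor from a number of entries nearly linear in $n$, but that the dependence on $r$ is superlinear. A rank-one term supported on a box can interpolate one observation in each slice of the box. If a few boxes cover all the informative observations, there is a false completion of small rank. Our upper bounds show that this construction is essentially the worst case.

Two earlier ideas are central to the proofs. The first is to count sparse low-rank matrices through sparse row and column bases, which was developed for the minrank of random graphs \cite{GRW,ABGMM}. The second is to reduce leverage scores by reweighting rows \cite{Cohen}.

\subsection{Contributions}
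The results are as follows.
\begin{itemize}
\item We answer the question of \cite{CBWW}. With $O((\mu r)^{N-1}n\log n)$ entries, small noise and a suitable penalty, global minimizers exist and recover the rank and the components (Theorem~\ref{thm:global}). No discretization, norm bound or incoherence constraint is imposed on the estimate. The sample size matches the lower bound of \cite{KS}.
\item We determine the rank exponent of the model under two stronger assumptions. It is $2$ at every order $N\ge3$ when the unfoldings are incoherent on both sides. It is $3/2$ for third-order tensors with flat, well-conditioned factors (Theorems~\ref{thm:lower}, \ref{thm:two} and~\ref{thm:flat}).
\item We show that these exponents are a cost of rank minimization itself. Under either stronger assumption, $O((rn+r^N)\log n)$ entries suffice if the estimate must also be incoherent (Corollary~\ref{cor:constrained}).
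\end{itemize}
The table gives the worst-case noiseless thresholds for $n\times n\times n$ tensors with bounded $\mu$. Every entry is both an upper and a lower bound, up to logarithmic factors.
\begin{center}
\begin{tabular}{lccc}
\toprule
Assumption (Section~\ref{sec:model}) & Range & Group-sparse model & Best method\\
\midrule
(H1) incoherent & $r\le n$ & $r^2n$ & $r^2n$\\
(H2) strongly incoherent & $r\le n^{1/2}$ & $r^2n$ & $rn$\\
(H3) flat and well-conditioned & $r\le n^{2/5}$ & $r^{3/2}n$ & $rn$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:model} states the model and the assumptions. Section~\ref{sec:global} proves global recovery. Section~\ref{sec:thresholds} establishes the two rank exponents, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
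Tensors are written in calligraphic letters and matrices in bold capitals. Tensors have size $n_1\times\dots\times n_N$, with $n=\max_tn_t\ge3$ and $M=\prod_tn_t$. The mode-$t$ unfolding of $\X$ is $\bX_{(t)}$. Its columns are the mode-$t$ fibers, and their span is the mode-$t$ space. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, $*$ for the entrywise product and $^+$ for the pseudoinverse. The tensor $\cp{\G_1,\dots,\G_N}$ is the sum over $s$ of the outer products of the $s$-th columns. A box is a product of index sets. Constants $C,c>0$ depend only on $N$ unless indicated, and may change from line to line.

\begin{definition}[Leverage scores]
For a subspace $V\subseteq\R^q$, put $\ell_i(V)=\max\{v_i^2:v\in V,\ \|v\|\le1\}$.
\end{definition}
The scores are the diagonal entries of the orthogonal projection onto $V$. They sum to $\dim V$, increase with $V$, add over orthogonal sums and multiply over tensor products. The definition also gives
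\begin{equation}\label{eq:shrink}
\ell_i(\omega*V)\ge\ell_i(V)\qquad\text{if }\omega\in[0,1]^q\text{ and }\omega_i=1.
\end{equation}
Let $\mathbf U$ be an orthonormal basis matrix of $V$. A \emph{volume sample} of $V$ is a set $I$ of $\dim V$ coordinates, drawn with probability $\det(\mathbf U[I,:])^2$. Restriction to $I$ is injective on $V$, and $\Pr(i\in I)=\ell_i(V)$ by the Cauchy--Binet formula.

\begin{definition}[Spread tensors]
A tensor $\X$ is \emph{$(\nu,\pi)$-spread} if, for every $t$, the column and row spaces of $\bX_{(t)}$ have scores at most $\nu_t$ and $\pi_t$, respectively. We put $\kappa=\sum_t\pi_t+\prod_t\nu_t$.
\end{definition}
If each $V_t$ has scores at most $\nu_t$, then every tensor in $V_1\otimes\dots\otimes V_N$ is spread with $\pi_t=\prod_{u\ne t}\nu_u$.

\begin{lemma}[\cite{RBG}]\label{lem:zero}
Any $M$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(M\Delta+1)^v$ patterns of zeros and nonzeros.
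\end{lemma}

\begin{lemma}[\cite{Tropp}]\label{lem:chernoff}
Let $\mathbf S$ be a sum of independent positive semidefinite $q\times q$ matrices of spectral norm at most $b$. Suppose the eigenvalues of $\E\mathbf S$ lie in $[a_1,a_2]$. Then $\Pr(\lambda_{\min}(\mathbf S)\le a_1/2)\le qe^{-a_1/(8b)}$, and $\Pr(\lambda_{\max}(\mathbf S)\ge x)\le q2^{-x/b}$ for $x\ge6a_2$.
\end{lemma}

\begin{lemma}\label{lem:rank}
If each $\G_t$ has $r$ columns and rank at least $r-k_t$, then every unfolding of $\cp{\G_1,\dots,\G_N}$ has rank at least $r-\sum_tk_t$.
\end{lemma}
\begin{proof}
Consider mode 1. Contracting modes $3,\dots,N$ with generic vectors gives $\G_1\diag(y)\G_2^T$. Here $y_s=0$ only if column $s$ of some $\G_t$ with $t\ge3$ is zero, and $\G_t$ has at most $k_t$ zero columns. Sylvester's inequality gives the claim.
\end{proof}

Throughout, $\Omega$ contains each entry independently with probability $p$, and $m=pM$ is the expected sample size. The tensor $\X_\Omega$ equals $\X$ on $\Omega$ and is zero elsewhere.

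\begin{lemma}\label{lem:hit}
Let $\mathbb F$ be a deterministic family of nonempty sets of entries. Suppose that for each size $w$ occurring in $\mathbb F$ there is $L\ge1$ such that at most $n^{C_0L}$ members have size $w$, and $pw\ge(C_0+N+3)L\log n$. Then $\Omega$ meets every member with probability at least $1-n^{-3}$.
\end{lemma}
\begin{proof}
Each of the at most $n^N$ sizes contributes at most $n^{C_0L}e^{-pw}\le n^{-N-3}$ to the union bound.
\end{proof}

\section{The group-sparse CP model and assumptions}\label{sec:model}
The true tensor is $\X^*=\cp{\A_1,\dots,\A_N}$, where each $\A_t\in\R^{n_t\times r}$ has full column rank $r\ge1$. By Lemma~\ref{lem:rank}, its CP rank and all its unfolding ranks equal $r$. Given $\mathcal Y=\X^*+\mathcal E$ on $\Omega$ and an initial rank $R\ge r$, the model of \cite{CBWW} is
\begin{equation}\label{eq:model}
\begin{gathered}
\min_{\G_t\in\R^{n_t\times R}}\ \tfrac12\|(\mathcal Y-\cp{\G_1,\dots,\G_N})_\Omega\|^2+\lambda\|\G_N\|_{2,0}\\
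\text{subject to } \G_1,\dots,\G_{N-1}\text{ having unit columns.}
\end{gathered}
\end{equation}
Here $\|\G_N\|_{2,0}$ counts the nonzero columns of $\G_N$, that is, the components of the fit. The noiseless form of the model minimizes $\|\G_N\|_{2,0}$ subject to matching $\X^*$ on $\Omega$. Its only optimal tensor is $\X^*$ exactly when no other tensor of CP rank at most $r$ agrees with $\X^*$ on $\Omega$. In that case we say that $\Omega$ \emph{identifies} $\X^*$.

We consider three assumptions.
\begin{itemize}
\item[(H1)] \emph{Incoherence.} Each $\col\A_t$ has scores at most $\mu r/n_t$.
\item[(H2)] \emph{Strong incoherence.} In addition to (H1), the row space of each $\bX^*_{(t)}$ has scores at most $\mu rn_t/M$.
\item[(H3)] \emph{Flat, well-conditioned factors.} Here $N=3$ and $n_t=n$. After its columns are normalized, each $\A_t$ has entries of magnitude at most $\sqrt{\mu/n}$, and the eigenvalues of $\A_t^T\A_t$ lie in $[1/\mu,\mu]$.
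\end{itemize}
None of these restricts the weights of the components. We write $\gamma=\mu r$ under (H1) and (H2), so that $\gamma\ge r$.

Assumption (H3) implies (H2) with $\gamma=\mu^3r$. Indeed, the rows of a normalized factor have squared norm at most $\mu r/n$. The rows of the Khatri--Rao product of two normalized factors have squared norm at most $\mu^2r/n^2$. Both Gram matrices are at least $\mathbf I/\mu$, the second by the Schur product theorem.

\section{Global recovery}\label{sec:global}
A tensor $\X$ agrees with $\X^*$ on $\Omega$ exactly when $\Omega$ misses the support of $\X-\X^*$. We first count these supports for spread $\X$. We then remove the assumption on $\X$ by reweighting.

\subsection{Counting supports}
A \emph{skeleton} consists, for every $t$, of a set $I_t$ of rows and a set $J_t$ of columns of the mode-$t$ unfolding. Its entries are those of $I_1\times\dots\times I_N$ together with all entries of the columns $J_t$. It is \emph{adapted} to $\X$ if $\bX_{(t)}[I_t,J_t]$ has the same rank as $\bX_{(t)}$ for all $t$. Equivalently, the chosen rows span all rows and the chosen columns span all columns. In that case
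\[
\bX_{(t)}=\bH_t\bX_{(t)}[I_t,:],\qquad \bH_t=\bX_{(t)}[:,J_t]\,\bX_{(t)}[I_t,J_t]^+ .
\]
Applying this in every mode gives the cross formula (compare \cite{CC})
\begin{equation}\label{eq:cross}
\X=\X[I_1,\dots,I_N]\times_1\bH_1\cdots\times_N\bH_N .
\end{equation}
Thus $\X$ is determined by its entries on an adapted skeleton.

A \emph{weighting} $\omega$ is a list of vectors $\omega_t\in[0,1]^{n_t}$. We put $\Z^\omega=(\omega_1\otimes\dots\otimes\omega_N)*\Z$, and write $|\omega|$ for the number of weights different from 1.

\begin{lemma}\label{lem:count}
Fix a tensor $\Z$, a skeleton $\Sigma_0$ and an integer $L\ge1$. Consider the differences $\D=\X-\Z^\omega$ with $|\omega|\le L$ for which $\X$ has an adapted skeleton that
\begin{itemize}
\item is obtained by adding at most $L$ elements to each set of $\Sigma_0$, and
\item contains at most $L$ nonzero entries of $\D$.
\end{itemize}
These differences have at most $n^{CL}$ distinct supports.
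\end{lemma}
\begin{proof}
Specify the added elements, the unfolding ranks of $\X$, the positions of the nonunit weights, and the positions of the nonzeros of $\D$ on the skeleton. There are at most $n^{CL}$ choices. Regard the at most $2L$ values at these positions as variables. The entries of $\X$ on the skeleton are polynomials of degree at most $N$ in them.

On matrices of a fixed rank $\rho$, the pseudoinverse is a polynomial matrix divided by a nonvanishing polynomial, both of degree at most $2\rho$ \cite{Decell}. By \eqref{eq:cross}, the entries of $\D$ are therefore polynomials of degree at most $Cn$, divided by a common nonzero denominator. Apply Lemma~\ref{lem:zero}.
\end{proof}

The \emph{random skeleton} of $\X$ consists of independent volume samples of the column and row spaces of its unfoldings. It is always adapted to $\X$.

\begin{lemma}\label{lem:spread}
There is a constant $C_1$ such that, if $p\ge C_1\kappa\log n$, each of the following holds with probability at least $1-n^{-3}$.
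\begin{itemize}
\item[(i)] For a fixed $(\nu,\pi)$-spread tensor $\Z$, no other such tensor agrees with $\Z$ on $\Omega$.
\item[(ii)] Suppose $\pi_t=\prod_{u\ne t}\nu_u$ and $\Z=\X^*$ is spread. For every weighting $\omega$ and every spread $\X$ agreeing with $\Z^\omega$ on $\Omega$,
\[
p\,\|\X-\Z^\omega\|_0\le C_1|\omega|\log n .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We treat (i) as the same assertion with all weights equal to 1. In case (i), let $\Sigma_0=(I_t,J_t)_t$ be the random skeleton of $\Z$. In case (ii), draw the $I_t$ in the same way and put $J_t=\prod_{u\ne t}I_u$. In both cases $\Sigma_0$ is adapted to $\Z$, and
\begin{equation}\label{eq:base}
\rank\bZ^\omega_{(t)}[I_t,J_t]\ge\rank\bZ_{(t)}-|\omega| ,
\end{equation}
where (ii) uses Lemma~\ref{lem:rank}.

Fix $w\ge1$ and put $x=pw/(C_1\log n)$, so that $x\ge\kappa w$. Let $\mathbb F_w$ consist of the supports of size $w$ of the differences $\D=\X-\Z^\omega$ with $\X$ spread and $|\omega|<x$. We must show that $\Omega$ meets all of them.

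Take one such difference, and independently draw the random skeleton $\Sigma_1$ of $\X$. Form the skeleton whose sets are the unions of those of $\Sigma_0$ and $\Sigma_1$. It contains a given entry with probability at most $2^N\kappa$. Let $e$ be the number of nonzeros of $\D$ on it. Then $e\le2^{N+1}x$ with probability at least $1/2$.

Changing one entry changes a rank by at most one. Since $\Sigma_1$ is adapted to $\X$, we get $\rank\bX_{(t)}\le\rank\bZ_{(t)}+e$. Together with \eqref{eq:base}, this gives
\[
\rank\bX_{(t)}-\rank\bX_{(t)}[I_t,J_t]\le2e+|\omega|\le L:=\lfloor2^{N+3}x\rfloor .
\]
Hence adding at most $L$ rows and $L$ columns of $\Sigma_1$ in each mode makes $\Sigma_0$ adapted to $\X$.

If $L=0$, then \eqref{eq:cross} gives $\X=\Z$, contrary to $w\ge1$. So $L\ge1$ whenever $\mathbb F_w$ is nonempty. Each member of $\mathbb F_w$ is then counted by Lemma~\ref{lem:count} with probability at least $1/2$. The law of $\Sigma_0$ does not depend on the member, so averaging gives $|\mathbb F_w|\le2n^{CL}$. Since $pw\ge2^{-N-3}C_1L\log n$, Lemma~\ref{lem:hit} applies for large $C_1$.
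\end{proof}

\begin{corollary}\label{cor:constrained}
Let $\nu_t=\gamma/n_t$ and $\pi_t=\gamma n_t/M$, and let $\Z$ be any fixed $(\nu,\pi)$-spread tensor. If $m\ge C(\gamma n+\gamma^N)\log n$, then with probability at least $1-n^{-3}$ it is the only $(\nu,\pi)$-spread completion of $\Z_\Omega$. In particular, this applies to $\X^*$ under (H2).
\end{corollary}
\begin{proof}
Here $\kappa\le(N\gamma n+\gamma^N)/M$. Apply Lemma~\ref{lem:spread}(i).
\end{proof}

\subsection{Analysis of global recovery}
The next lemma is a form of the reweighting in \cite{Cohen}.

\begin{lemma}\label{lem:weight}
Let all $r\times r$ minors of $\G\in\R^{q\times r}$ be nonzero, and let $\nu>r/q$. There is $\omega\in(0,1]^q$ such that $\omega*\col\G$ has scores at most $\nu$, with equality wherever $\omega_i<1$.
\end{lemma}
\begin{proof}
Minimize $\phi(x)=\log\det(\G^T\diag(e^{-x})\G)+\nu\sum_ix_i$ over $x\ge0$. Keeping only the $r$ rows with the smallest $x_i$ shows that $\phi(x)-(\nu-r/q)\sum_ix_i$ is bounded below. So a minimizer exists. With $\omega_i=e^{-x_i/2}$ we have $\partial_i\phi=\nu-\ell_i(\omega*\col\G)$, and the optimality conditions give the claim.
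\end{proof}

The following lemma excludes both other completions and diverging approximate completions. It also holds for matrices.

\begin{lemma}\label{lem:proper}
Let $N\ge2$, assume (H1), and let $m\ge C\gamma^{N-1}n\log n$. With probability at least $1-2n^{-3}$, every sequence $\X_l$ of tensors of CP rank at most $r$ with $(\X_l-\X^*)_\Omega\to0$ converges to $\X^*$.
\end{lemma}
\begin{proof}
Put $\nu_t=8N\gamma/n_t$ and $\pi_t=\prod_{u\ne t}\nu_u$. Since $m\le n^N$, the hypothesis forces $\gamma\le n$. Thus $\kappa\le C\gamma^{N-1}n/M$. We may therefore assume Lemma~\ref{lem:spread}(i) for $\Z=0$, and Lemma~\ref{lem:spread}(ii).

It suffices to find a subsequence converging to $\X^*$. After a perturbation that changes $\X_l$ by $o(1)$, its $n_t\times r$ factor matrices have nonzero maximal minors. Lemma~\ref{lem:weight} gives weightings $\omega^l$ and reweighted factor spaces $V_t^l$ of dimension $r$. Pass to a subsequence on which $\omega^l\to\omega$, $V_t^l\to V_t$, and the sets $S_t=\{i:\omega^l_{t,i}<1\}$ are constant. The scores of $V_t$ are at most $\nu_t$, and they equal $\nu_t$ on $S_t$.

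The tensors $\X_l^{\omega^l}$ are bounded. Otherwise, a limit point of their normalizations would be a nonzero spread tensor vanishing on $\Omega$. So we may assume that they converge to some $\X\in V_1\otimes\dots\otimes V_N$. The difference $\D=\X-(\X^*)^\omega$ vanishes on $\Omega$. With $\alpha=\max_t|S_t|/n_t$, we obtain
\begin{equation}\label{eq:few}
p\|\D\|_0\le C_1N\alpha n\log n .
\end{equation}
If $\alpha=0$, then $\X_l\to\X=\X^*$, as required.

Suppose that $\alpha>0$, and that it is attained in mode 1. For $u\ge2$, draw independent volume samples $I_u$ of $\col\A_u$. Let $T$ be the set of rows in which $\mathbf D_{(1)}$ has a nonzero entry in the columns $\prod_{u\ge2}I_u$. Put $k=\sum_{u\ge2}|I_u\cap S_u|$. By \eqref{eq:few} and the bound on $m$,
\[
\E|T|\le\|\D\|_0\,\gamma^{N-1}n_1/M\le|S_1|/6,\qquad \E k\le N\alpha\gamma .
\]
Fix a draw with $|T|\le|S_1|/2$ and $k\le3N\alpha\gamma$.

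Let $U\subseteq\col\A_1$ be spanned by the fibers of $\X^*$ indexed by $\prod_{u\ge2}(I_u\setminus S_u)$. Lemma~\ref{lem:rank} gives $\dim U\ge r-k$. Outside $T$, the corresponding fibers of $\X$ equal these fibers multiplied by $\omega_1$. Hence $V'=\mathbf 1_{T^c}*V_1$ contains $\mathbf 1_{T^c}*\omega_1*U$. By \eqref{eq:shrink},
\begin{align*}
r\ge\sum_i\ell_i(V')&\ge\sum_{i\in S_1\setminus T}\ell_i(V_1)+\sum_{i\notin S_1\cup T}\ell_i(U)\\
&\ge4N\alpha\gamma+\big(r-3N\alpha\gamma-\tfrac32\alpha\gamma\big)>r .
\end{align*}
This contradiction shows that $\alpha=0$.
\end{proof}

Let $\mathbb T$ be the span of the tensors obtained from $\cp{\A_1,\dots,\A_N}$ by replacing one factor with an arbitrary matrix. Its dimension is at most $r\sum_tn_t$. Let $\Pi$ be the orthogonal projection onto $\{\mathcal T_\Omega:\mathcal T\in\mathbb T\}$.

\begin{lemma}\label{lem:local}
Let $N\ge3$. There are $\delta_0,K>0$, depending only on $\X^*$, with the following property. Suppose $\X$ is a sum of $r$ terms of rank at most one and $\delta=\|\X-\X^*\|\le\delta_0$. After reordering, each term is within $K\delta$ of the corresponding true component. Moreover, $\X-\X^*$ is within $K\delta^2$ of $\mathbb T$.
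\end{lemma}
See Appendix~\ref{app:local} for the proof. We can now state the recovery theorem.

\begin{theorem}\label{thm:global}
Let $N\ge3$, assume (H1), and let
\[
m\ge C(\mu r)^{N-1}n\log n .
\]
With probability at least $1-n^{-2}$, the set $\Omega$ identifies $\X^*$, and there is $\lambda_0=\lambda_0(\X^*,\Omega,p)>0$ for which the following holds. Whenever $R\ge r$ and $\frac12\|\mathcal E_\Omega\|^2<\lambda<\lambda_0$, model \eqref{eq:model} has a global minimizer. Every global minimizer has exactly $r$ components, and its tensor satisfies
\begin{equation}\label{eq:error}
\|\widehat\X-\X^*\|\le3p^{-1/2}\|\Pi\mathcal E_\Omega\| .
\end{equation}
After reordering, each of its components is within $K\|\widehat\X-\X^*\|$ of the true one.
\end{theorem}
\begin{proof}
Let $K_t$ be the row space of $\bX^*_{(t)}$. The space $\mathbb T$ lies in the orthogonal sum of $\bigotimes_t\col\A_t$ and the $N$ spaces $(\col\A_t)^\perp\otimes K_t$. Its scores are thus at most $\kappa$, for any $(\nu,\pi)$ for which $\X^*$ is spread. Take the values from the proof of Lemma~\ref{lem:proper}. By Lemma~\ref{lem:chernoff}, with probability at least $1-n^{-3}$,
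\begin{equation}\label{eq:tangent}
\|\mathcal T_\Omega\|^2\ge\tfrac p2\|\mathcal T\|^2\qquad(\mathcal T\in\mathbb T).
\end{equation}
Assume this and the conclusion of Lemma~\ref{lem:proper}. Constant sequences show that $\Omega$ identifies $\X^*$.

The true decomposition has objective value less than $\lambda(r+1)$. Any feasible point that does at least as well has at most $r$ components, and its tensor satisfies
\[
\|(\X-\X^*)_\Omega\|\le\sqrt{2\lambda_0}\,(1+\sqrt{r+1}).
\]
By Lemma~\ref{lem:proper}, $\delta=\|\X-\X^*\|$ is then uniformly small when $\lambda_0$ is small. By Lemma~\ref{lem:local}, the point has exactly $r$ components, all close to the true ones. This sublevel set is therefore bounded. The objective is lower semicontinuous, so a minimizer exists.

For a minimizer, put $\D=\widehat\X-\X^*$. Lemma~\ref{lem:local} and \eqref{eq:tangent} give $\|\D_\Omega\|\ge0.7\sqrt p\,\delta$ for small $\lambda_0$. Comparison with the true decomposition gives
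\[
\|\D_\Omega\|^2\le2\langle\mathcal E_\Omega,\D_\Omega\rangle\le2\|\Pi\mathcal E_\Omega\|\,\|\D_\Omega\|+2K\|\mathcal E_\Omega\|\delta^2 .
\]
For small $\lambda_0$, the last term is at most $0.01\|\D_\Omega\|^2$. This proves \eqref{eq:error}.
\end{proof}

\begin{remark}
For independent $N(0,\sigma^2)$ noise, $\|\Pi\mathcal E_\Omega\|^2/\sigma^2$ is chi-square with at most $r\sum_tn_t$ degrees of freedom. For small $\sigma$, \eqref{eq:error} thus gives a mean squared error of order $\sigma^2r\sum_tn_t/m$, independently of $R$. The constant $\lambda_0$ comes from compactness, and we do not estimate it.
\end{remark}

\begin{remark}\label{rem:coupon}
The sample size is optimal by the argument of \cite{CT,KS}. Suppose a tensor has $q$ nonzero mode-1 slices, each with $x$ nonzero entries. If $p\le1/2$ and $px\le\frac14\log q$, then with probability at least $1-e^{-\sqrt q}$ some such slice has no observed nonzero entry. Negating that slice preserves the data and each of (H1)--(H3). For $n_t=n$, take $r$ diagonal blocks of ones, each of side $n/(\mu r)$. This shows that under (H1) every method needs order $(\mu r)^{N-1}n\log(n/\mu)$ entries.
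\end{remark}

\section{Sampling thresholds under stronger incoherence}\label{sec:thresholds}
The block example of Remark~\ref{rem:coupon} is not strongly incoherent with bounded $\mu$. Under (H2), Corollary~\ref{cor:constrained} shows that about $rn$ entries carry enough information when $r^{N-1}\le n$. We now show that the model needs more, and determine how many.

\subsection{Lower bounds}
\begin{lemma}\label{lem:box}
Suppose that every mode-$u$ slice of a box $Q$ contains at most $L$ observed entries, where $L$ is an integer. Then any values on $\Omega\cap Q$ are attained by a tensor of CP rank at most $L$ that vanishes outside $Q$.
\end{lemma}
\begin{proof}
Choose distinct primes $z_{t,i}$ and put $z(i_1,\dots,i_N)=\prod_{t\ne u}z_{t,i_t}$. Within one slice these numbers are distinct. So the prescribed values in slice $i_u$ are the values of a polynomial $\sum_{l<L}c_l(i_u)z^l$. Each tensor $\mathbf 1_Q\,c_l(i_u)z^l$ has rank at most one.
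\end{proof}

In the next theorem all $n_t$ equal $n$, and $r$ divides $n$. Each index $i$ has a label $x(i)$, and each of the $r$ labels is used $n/r$ times. All factor matrices equal $\A$. We write $d=m/n$.

\begin{theorem}\label{thm:lower}
Each of the following completions exists with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(i)] Let $N\ge3$, $r\ge N^2$ and $\A_{is}=1+\mathbf 1\{x(i)=s\}$. Then (H2) holds with $\mu\le C$. If $\log n\le d\le r^2$, then $\X^*_\Omega$ has a completion of CP rank at most $C\sqrt{d\log n}$.
\item[(ii)] Let $N=3$, let the labels and $s$ range over $\mathbb F_2^{\,j}$ with $r=2^j$, and let $\A_{is}=(-1)^{s\cdot x(i)}$. Then (H3) holds with $\mu=1$. If $r\log n\le d\le r^{3/2}$, then $\X^*_\Omega$ has a completion of CP rank at most $Cd\sqrt{(\log n)/r}$.
\end{itemize}
Within these ranges, the completion has rank at most $r/2$ if $m\le c\,r^2n/\log n$ in case (i), and if $m\le c\,r^{3/2}n/\sqrt{\log n}$ in case (ii).
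\end{theorem}
\begin{proof}
(i) The columns of $\A$ span all functions of the label. So $\A$ has rank $r$, and its column space has scores $r/n$. The row space of an unfolding consists of the functions
\[
f(x_1,\dots,x_{N-1})=\sum_sc_s2^{\#\{l:\,x_l=s\}}
\]
of $N-1$ labels. Let $\bar c$ and $v$ be the mean and variance of the numbers $c_s$. Then $|c_s|\le|\bar c|+\sqrt{rv}$, so $\max f^2\le C(r^2\bar c^2+rv)$.

Uniformly random labels are distinct with probability at least $1/2$. In that case $f=r\bar c+\sum_lc_{x_l}$. Its conditional mean is $(r+N-1)\bar c$, and its conditional variance is $(N-1)(r-N+1)v/(r-1)\ge v$. Hence $\max f^2\le Cr\,\E f^2$, which proves (H2).

Put $h=\lceil\sqrt{d/\log n}\,\rceil\le r$. Merge the label classes into $h$ groups, each with at most $2n/h$ indices. For every pair of modes and every group, take the box in which both of these indices lie in that group. Outside these $\binom N2h$ boxes all labels are distinct, so $\X^*$ equals the constant $r+N$ there.

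Slice each box along a third mode. A slice contains at most $4d/h^2\le4\log n$ observations in expectation. By Lemma~\ref{lem:chernoff} with $q=1$, all these slices contain at most $C\log n$ observations with the required probability.

Assign each observation in the union of the boxes to one box containing it. In each box, use Lemma~\ref{lem:box} to interpolate $\X^*-(r+N)$ on the assigned observations and zero on the others. Adding these tensors to the constant $r+N$ gives a completion of rank at most $1+Ch\log n\le C\sqrt{d\log n}$.

(ii) The columns of $\A$ are orthogonal and have entries $\pm1$, which gives (H3). An entry of $\X^*$ equals $r$ if its three labels sum to zero, and equals zero otherwise.

Let $b=\lceil n\sqrt{r\log n}/d\rceil$. The number being rounded lies between $1$ and $n$. Partition the mode-1 indices into at most $2d/\sqrt{r\log n}$ sets $I$ of size at most $b$. Let $J(I)$ consist of the second indices of the observed nonzero entries whose first index lies in $I$. The disjoint boxes $I\times J(I)\times[n]$ cover all observed nonzero entries.

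For each $I$, the expected number of such entries is at most $bd/r$. So, with the required probability, $|J(I)|\le Cn\sqrt{(\log n)/r}$ for all $I$. In one mode-3 slice, the expected number of such entries is at most $pbn/r\le2\sqrt{(\log n)/r}$.

The zero entries are sampled independently of the nonzero ones. Conditional on the latter, a mode-3 slice of a box contains at most $pb|J(I)|\le C\log n$ observed zeros in expectation. Hence, with the required probability, every mode-3 slice of every box has at most $C\log n$ observations. Lemma~\ref{lem:box} now gives a completion of rank at most $C\log n\cdot d/\sqrt{r\log n}$.
\end{proof}

\begin{remark}
Tuning the penalty cannot remove this failure. Let the completion have rank $r'<r$. For noiseless data and any $\lambda>0$, its objective value in \eqref{eq:model} is $\lambda r'$, and every point with more than $r'$ components does worse. The same holds with noise whenever $\frac12\|\mathcal E_\Omega\|^2<\lambda$. Also, Remark~\ref{rem:coupon} applied to example (ii) shows that every method needs order $rn\log n$ entries. So Corollary~\ref{cor:constrained} is optimal for $N=3$, bounded $\mu$ and $r\le\sqrt n$.
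\end{remark}

\subsection{The upper bound for strongly incoherent tensors}
We first exclude tensors that differ from $\X^*$ in few entries.

\begin{lemma}\label{lem:near}
Assume (H2) and $m\ge C(\gamma n+\gamma^N)\log n$. With probability at least $1-n^{-3}$, no tensor $\X$ of CP rank at most $r$ with $0<\|\X-\X^*\|_0<M/(4N\gamma^2)$ agrees with $\X^*$ on $\Omega$.
\end{lemma}
\begin{proof}
Let $\D=\X-\X^*$ and $w=\|\D\|_0$. Draw the random skeleton $(I_t,J_t)_t$ of $\X^*$. Let $e$ count the nonzeros of $\D$ on it. Let $k$ be the sum over $t$ of the numbers of nonzeros in $\mathbf D_{(t)}[I_t,J_t]$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:ek}
e\le4w(N\gamma n+\gamma^N)/M,\qquad k\le4N\gamma^2w/M .
\end{equation}
For the given range of $w$ this forces $k=0$, so the skeleton is also adapted to $\X$. Then $e\ge1$ by \eqref{eq:cross}. Let $L\ge1$ be the integer part of the bound on $e$. Lemma~\ref{lem:count} and averaging give at most $2n^{CL}$ supports of size $w$. Apply Lemma~\ref{lem:hit}.
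\end{proof}

\begin{theorem}\label{thm:two}
Let $N\ge3$ and assume (H2). If
\[
m\ge C\big((\mu r)^2n+(\mu r)^N\big)\log n,
\]
then $\Omega$ identifies $\X^*$ with probability at least $1-n^{-2}$.
\end{theorem}
\begin{proof}
The case $N=3$ follows from Theorem~\ref{thm:global}, so let $N\ge4$. By Lemma~\ref{lem:near}, it remains to treat tensors $\X$ of CP rank at most $r$ with $w=\|\X-\X^*\|_0\ge M/(4N\gamma^2)$.

Fix a draw of the skeleton for which \eqref{eq:ek} holds. The $r$ columns $J_t$ of $\bX_{(t)}$ have rank at least $r-k$. Together with at most $\min(k,r)$ further vectors, they span the mode-$t$ space of $\X$. Projecting the factors of a CP decomposition onto the mode spaces does not change $\X$. So each factor column may be taken to be a combination of these at most $2r$ vectors.

Once the positions of the $e$ nonzeros are specified, $\X$ is therefore a polynomial of degree at most $2N$ in at most $e+Nkn+2Nr^2$ variables. Since $r^2\le\gamma^2\le4N\gamma^4w/M$, this number is at most
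\[
L=Cw(\gamma^2n+\gamma^N)/M,
\]
and $L\ge1$. Lemma~\ref{lem:zero} and averaging over the skeleton give at most $n^{CL}$ supports of size $w$. Apply Lemma~\ref{lem:hit}.
\end{proof}

With Theorem~\ref{thm:lower}(i), this gives the threshold $r^2n$, up to logarithms, at every order $N\ge3$ when $r^{N-2}\le n$.

\subsection{The upper bound for flat factors}
In this subsection constants may depend on $\mu$. The exponent $3/2$ comes from the following property: about $\sqrt r$ indices in each of two modes already supply a spanning set of fibers. The tensor in Theorem~\ref{thm:lower}(i) needs order $r$ indices.

\begin{lemma}\label{lem:product}
Assume (H3), and let $g\ge C\sqrt r\log(2r)$ be an integer. Draw $g$ independent uniform indices in each of two modes. With probability at least $0.9$, the $g^2$ fibers of $\X^*$ indexed by the resulting pairs have rank $r$.
\end{lemma}
See Appendix~\ref{app:product} for the proof.

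\begin{theorem}\label{thm:flat}
Assume (H3). If
\[
m\ge C(r^{3/2}n+r^4)\log^5n,
\]
then $\Omega$ identifies $\X^*$ with probability at least $1-n^{-2}$.
\end{theorem}
\begin{proof}
Let $\gamma=\mu^3r$. Take $g=\lceil C\sqrt r\log(2r)\rceil$ large enough that Lemma~\ref{lem:product} applies and $\gamma\le g^2$. We may assume that
\begin{equation}\label{eq:mflat}
m\ge C(g^3n+g^4r^2)\log n
\end{equation}
with a constant as large as needed. Put $\nu=20g^2/n$ and $\pi=20g^3/n^2$, so that $\nu/\pi=n/g$.

Let $\X$ have CP rank at most $r$. We will discard the slices and fibers on which its rank is concentrated, show that $\X$ nearly equals $\X^*$ elsewhere, and conclude that nothing was discarded. Steps 1 and 2 do not involve $\Omega$.

\medskip\noindent\emph{Step 1: discarding slices and fibers.}
Choose sets $S_t$ of mode-$t$ indices, and sets $P_t$ of pairs indexing columns of $\bX_{(t)}$. Write $S$ and $P$ for their disjoint unions. Obtain $\bB_t$ from $\bX_{(t)}$ by deleting the rows in $S_t$, the columns in $P_t$, and the columns containing an index of $S$. Fix a choice minimizing
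\[
\sum_t\rank\bB_t+\nu|S|+\pi|P| .
\]
Put $\rho_t=\rank\bB_t$ and $k=\sum_t(r-\rho_t)$. Comparison with the empty choice gives
\begin{equation}\label{eq:budget}
\nu|S|+\pi|P|\le k .
\end{equation}
Let $\deg i$ be the number of pairs of $P$ containing the index $i$. Minimality has three further consequences.
\begin{itemize}
\item[(a)] Deleting $x$ further indices and $y$ further pairs lowers $\rank\bB_t$ by at most $\nu x+\pi y$.
\item[(b)] Each pair in $P_t$ avoids $S$, and its fiber, restricted to the rows outside $S_t$, is not in $\col\bB_t$. Otherwise we could drop it from $P_t$.
\item[(c)] Every index has $\deg i\le\nu/\pi=n/g$. Otherwise we could add it to $S$ and drop its pairs from $P$.
\end{itemize}
Call an entry \emph{retained} if none of its three indices is in $S$ and none of its three pairs is in $P$. Let $F$ be the set of retained entries at which $\X\ne\X^*$.

\medskip\noindent\emph{Step 2: counting the sets $F$.}
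We claim that the tensors $\X$ with
\[
\pi|F|+kn/g+r^2\le L
\]
produce at most $n^{CL}$ sets $F$. By \eqref{eq:budget}, both $|S|$ and $\nu|P|$ are at most $kn/g$. In particular, $S$ has at most $n^{CL}$ possibilities.

We use the following property of the greedy algorithm. If a list of vectors of rank $\rho$ has nonnegative costs, then its cheapest basis has cost
\begin{equation}\label{eq:greedy}
\int_0^\infty\big(\rho-\rank\{\text{vectors of cost at most }x\}\big)\,dx .
\end{equation}

Let $\X^0=\cp{\G_1,\G_2,\G_3}$ be obtained from an $r$-term decomposition of $\X$ by setting the factor rows in $S$ to zero. Then $\rank\G_t\ge\rho_t$. Let $V_t$ be $\col\bB_t$, extended by zero on $S_t$. Let $\W_t$ be obtained by projecting the mode-$t$ fibers of $\X^0$ onto $V_t^\perp$. By (b), its nonzero mode-$t$ fibers are exactly those indexed by $P_t$.

\emph{The spaces $V_t$.} Take $t=1$, and let $f_{jl}$ count the entries of $F$ in column $(j,l)$. That column of $\bB_1$ differs from the corresponding fiber of $\X^*$ in at most $f_{jl}+\deg j+\deg l$ entries. Use this number as its cost. All columns of cost greater than $x$ disappear if we delete the pairs with $f_{jl}>x/3$ and the mode-2 and mode-3 indices of degree greater than $x/3$. By (a) and \eqref{eq:greedy}, some basis has cost at most $3\pi|F|+6\nu|P|\le CL$. Thus each $V_t$ is spanned by at most $r$ fibers of $\X^*$, set to zero on $S_t$ and altered in at most $CL$ entries in total.

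\emph{The tensors $\W_t$.} Take $t=2$. Let $\Lambda$ index the columns of $\G_2$ that are not in $V_2$. Contracting $\W_2$ in mode 2 with a generic vector gives a matrix
\[
\bH=\G_1\diag(y)\G_3^T,
\]
where $y$ has support $\Lambda$ and $\bH$ has support $P_2$.

By (a) and \eqref{eq:greedy}, $\bB_3$ has a row basis of total degree at most $\nu|P|$. The same $\rho_3$ rows of $\G_3$ are independent, and at most $k$ more rows span its row space. The corresponding columns of $\bH$ span $\col\bH$. There are at most $r$ of them, and by (c) they have at most $2kn/g$ nonzeros in total. The same argument applies to the rows of $\bH$. Lemma~\ref{lem:count}, for matrices with $\Z=0$ and $\Sigma_0$ empty, now shows that $P_2$ has at most $n^{CL}$ possibilities.

Sylvester's inequality gives $\rank\bH\ge|\Lambda|-k$. The mode-1 space of $\W_2$ contains $\col\bH$ and has dimension at most $|\Lambda|$. So at most $k$ further fibers of $\W_2$ complete a spanning set, and each has at most $n/g$ nonzeros by (c). By symmetry, for all $u\ne t$, the mode-$t$ space of $\W_u$ is spanned by vectors with at most $3kn/g$ nonzeros in total.

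\emph{The retained entries.} Let $U_t$ be the sum of $V_t$ and the mode-$t$ spaces of the two tensors $\W_u$ with $u\ne t$. It lies in $\col\G_t$, so it has a basis of at most $r$ of the vectors just described. Let $\Theta_t$ project mode-$t$ fibers onto $U_t^\perp$. Then $\Theta_t\X^0=\Theta_t\W_t$, and $\Theta_u\W_t=0$ for $u\ne t$. Hence
\[
\X':=\prod_t(\mathrm{Id}-\Theta_t)\,\X^0=\X^0-\sum_t\Theta_t\W_t .
\]
The right side equals $\X$ at every retained entry. The left side has an $r$-term CP decomposition with mode-$t$ factors in $U_t$.

Specify $S$, $P$, the chosen fibers, and the positions of the altered or nonzero entries in the three bases. There are at most $n^{CL}$ choices. Then $\X'$ is a polynomial of degree at most 6 in the values of these entries and at most $3r^2$ coefficients. Lemma~\ref{lem:zero}, applied to $\X'-\X^*$, proves the claim.

\medskip\noindent\emph{Step 3: the union bound.}
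Let $C_2$ be a large constant, and consider all sets $F$ that arise with $p|F|\ge C_2(kn/g+r^2)\log n$. Those of size $w$ are counted in Step 2 with $L=\pi w+pw/(C_2\log n)\ge1$. By \eqref{eq:mflat} and Lemma~\ref{lem:hit}, $\Omega$ meets all of them with probability at least $1-n^{-3}$. On this event, every $\X$ agreeing with $\X^*$ on $\Omega$ satisfies
\begin{equation}\label{eq:F}
|F|/n^3\le C_2(kn/g+r^2)(\log n)/m .
\end{equation}

\medskip\noindent\emph{Step 4: nothing was discarded.}
Let $\X$ agree with $\X^*$ on $\Omega$, and suppose that $k\ge1$. We may assume $r-\rho_1\ge k/3$. Draw a volume sample of $\col\A_1$ and, independently, $g$ uniform indices in each of modes 2 and 3. By Lemma~\ref{lem:product}, the resulting $r\times g^2$ matrix of entries of $\X^*$ has rank $r$ with probability at least $0.9$.

Modify this matrix in three ways.
\begin{itemize}
\item Delete each row whose index is in $S_1$, or forms a pair of $P$ with one of the $2g$ drawn indices.
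\item Delete each column that is in $P_1$ or contains an index of $S$.
\item Replace each remaining entry that lies in $F$ by its value in $\X$.
\end{itemize}
All remaining entries are retained. So the result is a submatrix of $\bB_1$, possibly with repeated columns. Since $\gamma\le g^2$, the expected number of deletions and replacements is at most
\[
\frac{g^2|S|}{n}+\frac{g^3|P|}{n^2}+\frac{g^4|F|}{n^3}\le\frac k{20}+\frac k{20},
\]
by \eqref{eq:budget}, \eqref{eq:F} and \eqref{eq:mflat}. With probability at least $0.7$ there are fewer than $k/3$ of them. Each lowers the rank by at most one. Some draw therefore gives $\rho_1>r-k/3$, a contradiction.

Thus $k=0$. Then $S$ and $P$ are empty, and $F$ is the whole support of $\X-\X^*$. By \eqref{eq:F} and \eqref{eq:mflat}, $|F|<n^3/(12\gamma^2)$. On the event of Lemma~\ref{lem:near}, this forces $\X=\X^*$.
\end{proof}

With Theorem~\ref{thm:lower}(ii), this gives the threshold $r^{3/2}n$, up to logarithms, when $r\le n^{2/5}$.

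\begin{remark}
Theorems~\ref{thm:two} and~\ref{thm:flat} concern the noiseless form of the model. Suppose that \eqref{eq:model} is supplemented by any fixed bound on the entries of $\G_N$ that the true decomposition satisfies, as in the error analysis of \cite{CBWW}. The feasible tensors with at most $r$ components then form a compact set, so identification implies the conclusion of Lemma~\ref{lem:proper} for them. Inequality \eqref{eq:tangent} also holds at these sample sizes. All conclusions of Theorem~\ref{thm:global} therefore carry over to the bounded model.
\end{remark}

\section{Conclusions}\label{sec:concl}
We established global recovery for the group-sparse CP model at the optimal sample size for incoherent tensors. Under stronger assumptions, we found that the worst-case threshold of the model is $r^2n$ or $r^{3/2}n$, up to logarithms, in ranges where about $rn$ entries suffice with an incoherence constraint. Choosing the completion with the fewest components can therefore underestimate the rank even when the factors are orthogonal and perfectly flat.

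Our results concern global minimizers and do not provide an efficient algorithm. It remains open to quantify the admissible noise level at these sample sizes. The threshold for flat factors is also open when $r>n^{2/5}$ or $N\ge4$.

\appendix
\section{The proof of Lemma~\ref{lem:local}}\label{app:local}
We use Jennrich's simultaneous diagonalization \cite{Harshman}. Write $\X=\cp{\G_1,\dots,\G_N}$ with $r$ columns. For $t\ge3$, choose $y_t$ with $\A_t^Ty_t=(1,\dots,1)^T$. Choose also $y_3'$ with $\A_3^Ty_3'=(1,2,\dots,r)^T$. Contract $\X$ with $y_3,y_4,\dots,y_N$, and separately with $y_3',y_4,\dots,y_N$. Multiplying both results on the right by $(\A_2^+)^T$ gives
\[
\mathbf Q_0=\G_1\mathbf D_0\bH=\A_1+O(\delta),\qquad
\mathbf Q_1=\G_1\mathbf D_1\bH=\A_1\diag(1,\dots,r)+O(\delta).
\]
Here $\mathbf D_0$ and $\mathbf D_1$ are diagonal, and $\bH=\G_2^T(\A_2^+)^T$.

For small $\delta$, the matrix $\mathbf Q_0$ has rank $r$. So $\mathbf D_0$ and $\bH$ are invertible, and
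\[
\bH^{-1}\mathbf D_0^{-1}\mathbf D_1\bH=\mathbf Q_0^+\mathbf Q_1=\diag(1,\dots,r)+O(\delta).
\]
The eigenvalues are simple. Hence, up to order and scale, the columns of $\bH^{-1}$ are within $O(\delta)$ of the standard basis vectors. Since $\G_1=\mathbf Q_0\bH^{-1}\mathbf D_0^{-1}$, we may reorder and rescale the decomposition so that $\G_1=\A_1+O(\delta)$.

Row $s$ of $\G_1^+\bX_{(1)}$ is the product of the other factors of term $s$. It is within $O(\delta)$ of row $s$ of $\A_1^+\bX^*_{(1)}$, which proves the first assertion. The nonzero rank-one tensors form a smooth manifold, and $\mathbb T$ is the sum of its tangent spaces at the true components. This proves the second assertion.\qed

\section{The proof of Lemma~\ref{lem:product}}\label{app:product}
Take modes 2 and 3, and normalize the columns of $\A_2$ and $\A_3$. Let $b_1,\dots,b_g$ and $c_1,\dots,c_g$ be the sampled rows of $\sqrt n\A_2$ and $\sqrt n\A_3$. We must show that the vectors $b_j*c_l$ span $\R^r$.

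Put $\mathbf S=g^{-1}\sum_lc_lc_l^T$. Its summands have spectral norm at most $\mu r/g$, and its mean is $\A_3^T\A_3$. Each diagonal entry has mean 1 and summands at most $\mu/g$. By Lemma~\ref{lem:chernoff}, with probability at least $0.95$, we have $\lambda_{\max}(\mathbf S)\le6\mu\sqrt r$ and all diagonal entries are at least $1/2$.

Condition on such an $\mathbf S$, and write
\[
g^{-2}\sum_{j,l}(b_j*c_l)(b_j*c_l)^T=g^{-1}\sum_j\diag(b_j)\,\mathbf S\,\diag(b_j).
\]
The summands on the right, including the factor $g^{-1}$, are independent and have spectral norm at most $6\mu^2\sqrt r/g$. The mean of the sum is $(\A_2^T\A_2)*\mathbf S$, which is at least $\mathbf I/(2\mu)$ by the Schur product theorem. By Lemma~\ref{lem:chernoff}, the sum is singular with probability at most $r\exp(-g/(96\mu^3\sqrt r))\le0.05$.\qed

\end{document}
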